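\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{\bf The smallest possible bias in Gini coefficient estimation for gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample Gini coefficient is known to be biased for gamma mixtures. We prove that every estimator is, and we determine how small the bias can be. Over mixtures with an unknown common rate and any number of unknown shapes in $[a,b]$, the smallest worst-case bias attainable with $n$ observations is $(\kappa+o(1))\rho^n$, where $\rho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ and $\kappa>0$ is explicit. The lower bound $\kappa\rho^n$ holds at every sample size, even if the shapes and the rate are known. We also give an explicit estimator that is unbiased for gamma populations, has exponentially small bias for gamma mixtures, and has the same first-order mean squared error as the sample Gini coefficient. The proofs cover all normalized scale-invariant inequality indices.
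\end{abstract}

\section{Introduction}

Comparisons of income inequality are usually based on the Gini coefficient. When the groups being compared are small, or when many estimates are averaged, the bias of its estimator matters as well as the variance \citep{Deltas2003}.

For a positive random variable $X$ with finite mean and independent copies $X_1,\ldots,X_n$, the coefficient and its standard estimator are
\[
G=\frac{\E|X_1-X_2|}{2\E(X)},
\qquad
\widehat G=\frac1{n-1}\,\frac{\sum_{i<j}|X_i-X_j|}{\sum_iX_i}.
\]
\citet{Baydil2025} proved that $\widehat G$ is unbiased for gamma populations. \citet[Theorem 3.1]{VS2025a} expressed $\E(\widehat G)$ through the Laplace transform of $X$. Their formula was extended by \citet{DYZ2025} and \citet{VS2025b}.

A population made up of several income classes is better described by a mixture of gamma laws \citep{CG2008}. \citet{VS2025a} deduced from their theorem that $\widehat G$ is biased for mixtures with a common rate, and proposed to remove the bias by subtracting its maximum likelihood estimate. \citet{VSQ2026a} treated the $m$th Gini index in the same way. The most general results we know are those of \citet{VQ2026}. They computed the bias and variance of the natural estimator of any normalized scale-invariant index under these mixtures, and showed that the bias tends to zero. All these formulas concern one particular estimator, whose bias is in general of order $1/n$, and the corrections were assessed by simulation. They do not say whether the bias can be removed, or how much of it is unavoidable.

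In this paper, we answer both questions by passing from $\widehat G$ to arbitrary estimators. Theorem \ref{main} gives the smallest worst-case bias, with its exact exponential rate and its exact leading constant. In particular, no correction of $\widehat G$ is unbiased for gamma mixtures. The optimal estimators come from a duality argument, so we add an explicit one (Theorem \ref{jack}). It reduces the bias from order $1/n$ to $O(e^{-cn})$ at no first-order cost in mean squared error.

Several ingredients are classical. Expectations under Bernoulli sampling are polynomials in the success probability, so that minimizing bias is a problem of polynomial approximation; see, for example, \citet{Paninski2003} and \citet{JVHW2015}. Our lower bound combines this observation with a theorem of Chebyshev. Most of the work lies in the matching upper bound, where the mixing distribution is infinite-dimensional and the rate is unknown. The explicit estimator is the generalized jackknife of \citet{SGO1971}. We use widely spaced subsample sizes, whose advantage at a fixed order was shown in the binomial model by \citet{JHW2017}, and we let the order grow linearly with $n$.

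The paper is arranged as follows. Section \ref{sec:2} sets up the model and proves the auxiliary results. Section \ref{sec:3} determines the smallest possible bias. Section \ref{sec:4} studies the explicit estimator. Section \ref{sec:5} gives a numerical illustration, and Section \ref{sec:6} closes with open questions.

\section{Preliminary results and definitions}\label{sec:2}

The key result of this section is Proposition \ref{transfer}, which turns the construction of estimators into an approximation problem. Lemmas \ref{cheb} and \ref{low} supply the approximations.

\begin{definition}
Let $m\geqslant2$, and let $g$ be a symmetric Borel function on $(0,\infty)^m$, homogeneous of degree one, with $0\leqslant g(x)\leqslant(x_1+\cdots+x_m)/m$. The \emph{normalized scale-invariant index} generated by $g$ \citep{VSQ2026b} and its natural estimator are
\[
I=\frac{\E[g(X_1,\ldots,X_m)]}{\E(X)},
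\qquad
\widehat I=\widehat I_n=\frac{U_n}{\overline X_n},\qquad n\geqslant m,
\]
where $U_n$ is the $U$-statistic with kernel $g$ and $\overline X_n$ is the sample mean.
\end{definition}

Both quantities lie in $[0,1]$. The choice $m=2$, $g=|x_1-x_2|/2$ gives $G$ and $\widehat G$. We write $\Bias(T,I)=\E(T)-I$.

\begin{definition}
Fix $0<a<b$. Let $\cP$ be the set of probability measures on $[a,b]$, which is compact and metrizable in the weak topology. For $P\in\cP$ and $\lambda>0$, the \emph{gamma mixture} $\text{GM}(P,\lambda)$ has density
\[
\int\frac{\lambda^\alpha}{\Gamma(\alpha)}\,t^{\alpha-1}e^{-\lambda t}\,P(\dd\alpha),\qquad t>0.
\]
We denote by $\cM(a,b)$ the class of these laws with finitely supported $P$ and arbitrary $\lambda$.
\end{definition}

For $A\in(0,\infty)^m$, let $M(A)$ be the expectation of $g$ at independent $\text{Gamma}(A_i,1)$ variables. The index of $\text{GM}(P,\lambda)$ is
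\[
I(P)=\frac{Q(P)}{\mu(P)},\qquad Q(P)=\int M\,\dd P^{\otimes m},\qquad \mu(P)=\int\alpha\,P(\dd\alpha).
\]
For real $s$, put
\[
P_s=\frac{(b-s)\delta_a+(s-a)\delta_b}{b-a},\qquad q(s)=\int M\,\dd P_s^{\otimes m}.
\]
Then $q$ is a polynomial of degree at most $m$. If $a\leqslant s\leqslant b$, then $P_s\in\cP$ and $\mu(P_s)=s$. The constants in our main result are
\begin{equation}\label{constants}
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \kappa=\frac{b-a}{2ab}\,|q(0)|.
\end{equation}

\begin{example}\label{ex-gini}
Let $S_\alpha$ be the survival function of $\text{Gamma}(\alpha,1)$. For the Gini coefficient, the identity $|x_1-x_2|/2=(x_1+x_2)/2-\min\{x_1,x_2\}$ gives $q(s)=s-\int_0^\infty[\int S_\alpha(t)P_s(\dd\alpha)]^2\dd t$. Hence
\begin{equation}\label{kappa-gini}
\kappa=\frac1{2ab(b-a)}\int_0^\infty[bS_a(t)-aS_b(t)]^2\,\dd t .
\end{equation}
This is positive, since the integrand tends to $(b-a)^2$ as $t\to0$.
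\end{example}

\begin{definition}
A \emph{kernel of order $n$} is a bounded Borel function $K$ on $[a,b]^n$. We put $\Phi_K(P)=\int K\,\dd P^{\otimes n}$. With $e_1,\ldots,e_n$ the unit vectors, let
\[
\cL K(A)=\sum_{i=1}^nA_i\,[K(A+e_i)-K(A)].
\]
We call $K$ \emph{harmonic} if $\cL K=0$ on $[a,b-1]^n$. When $b-a<1$, every kernel is harmonic.
\end{definition}

A kernel of lower order can be regarded as one of order $n$, and orders add when the functions $\Phi_K$ are multiplied. We write $\|\cdot\|$ for the supremum norm on $\cP$.

Let $|A|=\sum_iA_i$ and $\text{B}(A)=\prod_i\Gamma(A_i)/\Gamma(|A|)$. Let $d_A(u)=\prod_iu_i^{A_i-1}/\text{B}(A)$ be the Dirichlet density on the open simplex $\Delta=\{u\in(0,1)^n:\sum_iu_i=1\}$. A bounded scale-invariant statistic is a bounded Borel function $\varphi$ of $(X_1,\ldots,X_n)/\sum_iX_i$. Given the latent shapes $A_1,\ldots,A_n$, this vector has density $d_A$. The expectation of the statistic under $\text{GM}(P,\lambda)$ is therefore $\Phi_{K_\varphi}(P)$, where $K_\varphi(A)=\int_\Delta\varphi\,d_A$.

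\begin{lemma}\label{basic}
The function $K_\varphi$ is continuous and satisfies $\cL K_\varphi=0$. The function $M$ is continuous and satisfies $\cL M=M$.
\end{lemma}

\begin{proof}
Continuity of $K_\varphi$ follows from Scheff\'e's lemma. Since $\text{B}(A+e_i)=\text{B}(A)A_i/|A|$, we have
\begin{equation}\label{shift}
\sum_iA_i\,d_{A+e_i}=|A|\,d_A,
\end{equation}
so $\cL K_\varphi=0$. In dimension $m$, homogeneity and the gamma--Dirichlet decomposition give $M(A)=|A|K_g(A)$. Thus $\cL M=(|A|+1)|A|K_g-|A|^2K_g=M$.
\end{proof}

\citet{NG2026} use the shift identity \eqref{shift} to show that finite Dirichlet mixtures are not identifiable. We need a converse: on a cube, every linear relation among Dirichlet densities comes from \eqref{shift}.

\begin{lemma}\label{relations}
Let $n\geqslant2$, and let $\nu$ be a finite signed measure on $[a,b]^n$ with $\int d_A(u)\,\nu(\dd A)=0$ for all $u\in\Delta$. Then $\int K\,\dd\nu=0$ for every harmonic kernel $K$.
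\end{lemma}

\begin{proof}
For a compactly supported finite signed measure $\eta$ on $\mathbb R^n$, put $\widehat\eta(u)=\int\prod_iu_i^{A_i}\,\eta(\dd A)$. Let $E_i$ translate measures by $e_i$, and let $W=1-\sum_iE_i$. Then $\widehat{W\eta}=(1-\sum_iu_i)\widehat\eta$, which vanishes on $\Delta$. By hypothesis, the transform of $\nu'(\dd A)=\nu(\dd A)/\text{B}(A)$ also vanishes on $\Delta$.

We first divide $\nu'$ by $W$. Write $\nu'=\sum_{j\geqslant0}E_1^j\nu_j$, a finite sum in which each $\nu_j$ is carried by $[a,a+1)\times[a,b]^{n-1}$. Put $F=1-\sum_{i\geqslant2}E_i$, so that $W=F-E_1$. Then
\[
\nu'=W\eta+\xi,\qquad \xi=\sum_jF^j\nu_j,\qquad \eta=-\sum_j\sum_{l=0}^{j-1}E_1^lF^{j-1-l}\nu_j .
\]
The measure $\eta$ is carried by $[a,\infty)^n$. The remainder $\xi$ is carried by $\{a\leqslant A_1<a+1\}$, and $\widehat\xi=0$ on $\Delta$.

Next we show that $\xi=0$. Fix $u\in\Delta$ and put $s=u_1+u_2$. The function
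\[
z\longmapsto\int e^{A_1z}(s-e^z)^{A_2}\prod_{i\geqslant3}u_i^{A_i}\,\xi(\dd A),
\]
with the principal power, is holomorphic for $\operatorname{Re}z<\log s$. It vanishes for real $z$, hence identically. Taking $z=\log u_1+2\pi{\rm i}l$, $l\in\mathbb Z$, shows that all Fourier coefficients of the first marginal of $\prod_iu_i^{A_i}\xi(\dd A)$ vanish. This marginal is carried by $[a,a+1)$, so it is zero. Integrating $\mathbf 1_J(A_1)u_1^{-A_1}$ against it, we get
\[
\int\mathbf 1_J(A_1)\prod_{i\geqslant2}u_i^{A_i}\,\xi(\dd A)=0
\]
for every Borel set $J$. Here $(u_2,\ldots,u_n)$ ranges over an open set, so uniqueness of Laplace transforms gives $\xi=0$.

Thus $\nu'=W\eta$, and we may assume $\eta\ne0$. Let $h_i$ be the maximum of $A_i$ on the support of $\eta$. On $\{A_i>h_i\}$ we have $\nu'=-E_i\eta$, so the support of $\nu'$ contains a point with $A_i=h_i+1$. Hence $h_i\leqslant b-1$, and $\eta$ is carried by $[a,b-1]^n$. Finally,
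\[
\int K\,\dd\nu=\int\Big[K(A)\text{B}(A)-\sum_iK(A+e_i)\text{B}(A+e_i)\Big]\eta(\dd A)
=-\int\frac{\text{B}(A)}{|A|}\,\cL K(A)\,\eta(\dd A)=0.\qedhere
\]
\end{proof}

\begin{proposition}\label{transfer}
Let $K$ be a harmonic kernel of order $n\geqslant m$, and let $\delta>0$. There is a bounded scale-invariant statistic $T=T(X_1,\ldots,X_n)$ such that, under every $\text{GM}(P,\lambda)$,
\[
|\Bias(T,I)|\leqslant\|I-\Phi_K\|+\delta,\qquad \mathbb P(T\ne\widehat I\,)\leqslant\delta .
\]
\end{proposition}

\begin{proof}
Choose a small open ball $O\subset\Delta$ with $\int_Od_A\leqslant\delta$ for all $A\in[a,b]^n$. Let $\mathcal E\subset C(\cP)$ be the space of functions $\Phi_{K_\varphi}$, where $\varphi$ is bounded and vanishes outside $O$. By Lemma \ref{basic}, $\E(\widehat I\,)=\Phi_{K'}$ for a continuous harmonic kernel $K'$. Put $f=I-\Phi_{K'}\in C(\cP)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $\cP$, of total variation at most one, that annihilates $\mathcal E$ and satisfies $\int f\,\dd\sigma=\operatorname{dist}(f,\mathcal E)$.

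Let $\nu=\int P^{\otimes n}\sigma(\dd P)$. The function $u\mapsto\int d_A(u)\nu(\dd A)$ is real-analytic on $\Delta$. It vanishes on $O$, because $\sigma$ annihilates $\mathcal E$, and so it vanishes on $\Delta$. Lemma \ref{relations} gives $\int\Phi_{K'}\dd\sigma=\int\Phi_K\dd\sigma=0$. Therefore
\[
\operatorname{dist}(f,\mathcal E)=\int(I-\Phi_K)\,\dd\sigma\leqslant\|I-\Phi_K\| .
\]
Take $T=\widehat I+\varphi$, with $\varphi$ attaining this distance to within $\delta$.
\end{proof}

To approximate $I=Q/\mu$, we approximate $1/\mu$. Polynomials in $\mu$ alone have equally large errors at all mixtures with the same $\mu$. We add the variable
\[
w(P)=\int\frac{(\alpha-a)(b-\alpha)}{\alpha}\,P(\dd\alpha)\geqslant0,
\]
which will make the error negligible away from the two-point measures $P_s$.

When $b-a\geqslant1$, we also need control on the set $\cP_0$ of probability measures on $[a,b-1]$. For this purpose, define
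\[
\partial f(P,P')=\frac{\dd}{\dd t}f\big((1-t)P+tP'\big)\Big|_{t=0+},
\qquad
[f]_n=\sup_{P\in\cP_0,\,P'\in\cP}\Big\{|f(P)|+\frac{|\partial f(P,P')|}{n}\Big\}.
\]

\begin{lemma}\label{cheb}
Let $\varepsilon>0$. For all large $n$ there is a real polynomial $R_n(\mu,w)$ of total degree at most $n+1$, with $R_n(0,w)\equiv1$, which has the following properties as a function on $\cP$.
\begin{enumerate}
\item[(a)] For every $V\in C(\cP)$,
\[
\limsup_{n\to\infty}\rho^{-n}\Big\|\frac{VR_n}{\mu}\Big\|\leqslant(1+\varepsilon)\,\frac{b-a}{2ab}\,\max_{a\leqslant s\leqslant b}|V(P_s)| .
\]
\item[(b)] If $b-a\geqslant1$, then $[R_n]_n=O(\rho^n/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
x=\frac{a+b-2\mu}{b-a},\qquad y=1-\frac{4\mu w}{(b-a)^2}.
\]
The integrand defining $w$ is concave, so Jensen's inequality gives $\mu w\leqslant(\mu-a)(b-\mu)$. Hence $x^2\leqslant y\leqslant1$ on $\cP$. The function $\zeta=x+{\rm i}\sqrt{y-x^2}$ is continuous on $\cP$ and $|\zeta|^2=y$. In particular, $|\zeta|=1$ exactly at the measures $P_s$.

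Define polynomials by $C_0=1$, $C_1=x$ and $C_{j+1}=2xC_j-yC_{j-1}$. Then $C_j$ has total degree at most $j$ in $(\mu,w)$, and it is the average of the $j$th powers of the two roots of $z^2-2xz+y$. On $\cP$ these roots are $\zeta$ and $\overline\zeta$, so $C_j=\operatorname{Re}\zeta^j$. At $\mu=0$ we have $x=(\rho+\rho^{-1})/2$ and $y=1$, so the roots are $\rho$ and $\rho^{-1}$, whatever the value of $w$.

For $0<r<1$ and $J\geqslant1$, let $p(z)=[\sum_{j=0}^{J-1}(rz)^j]^4$, of degree $l=4(J-1)$, and let $\tau(z)=(1-z)^4p(z)$. On the unit circle $|1-rz|^2\geqslant r|1-z|^2$, so $|\tau|\leqslant r^{-2}(1+r^J)^4$ there. Also $\tau(\rho)\to[(1-\rho)/(1-r\rho)]^4$ as $J\to\infty$. We can therefore fix $r$ near $1$, and then $J$, so that
\[
\max_{|z|=1}|\tau(z)|\leqslant(1+\varepsilon)\tau(\rho).
\]
For $n\geqslant l+5$, set
\begin{equation}\label{Rn}
R_n=\frac{8\rho^{n+1}}{(1-\rho^2)^2\tau(\rho)}\,(1-x)^2\operatorname{Re}\big[\zeta^{n-3}(\zeta-\rho)^2p(1/\zeta)\big].
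\end{equation}
The bracket is a real polynomial in $\zeta$ of degree $n-1$, and each $\operatorname{Re}\zeta^j$ is read as the polynomial $C_j$. Thus $R_n$ has total degree at most $n+1$. At $\mu=0$, the factor $(1-x)^2$ equals $(1-\rho)^4/(4\rho^2)$ and the last factor equals $\frac12\rho^{3-n}(\rho^{-1}-\rho)^2p(\rho)$. This gives $R_n(0,w)=1$.

(a) We have $|R_n|/\mu\leqslant\rho^nH|\zeta|^{n-l-3}$, where
\[
H=\frac{8\rho\,(1-x)^2\,|\zeta-\rho|^2\,|\zeta^lp(1/\zeta)|}{(1-\rho^2)^2\,\tau(\rho)\,\mu}
\]
is continuous on $\cP$ and does not depend on $n$. By compactness, the upper limit in (a) is at most the maximum of $|V|H$ on $\{|\zeta|=1\}$. On that set, $1-x=|1-\zeta|^2/2$ and $|\zeta-\rho|^2=4\rho\mu/(b-a)$. Since $\rho^2/(1-\rho^2)^2=(b-a)^2/(16ab)$, we obtain there
\[
H=\frac{b-a}{2ab}\,\frac{|\tau(\overline\zeta)|}{\tau(\rho)}\leqslant(1+\varepsilon)\frac{b-a}{2ab}.
\]

(b) On $\cP_0$ we have $w\geqslant(\mu-a)/b$. Hence $y\leqslant1-c(1-x)$ for a constant $c>0$, and, uniformly on $\cP_0$,
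\begin{equation}\label{decay}
(1-x)^i\,y^{(j-2)/2}=O(j^{-i}),\qquad i=1,2.
\end{equation}
For $x^2\leqslant y\leqslant1$ and $y>0$, we have $C_j=y^{j/2}\mathsf T_j(x/\sqrt y)$, where $\mathsf T_j$ is the Chebyshev polynomial. We use $|\mathsf T_j|\leqslant1$ and $|\mathsf T_j'|\leqslant j^2$ on $[-1,1]$, together with Euler's identity $x\,\partial C_j/\partial x+2y\,\partial C_j/\partial y=jC_j$. For $j\geqslant2$ they give
\[
|C_j|\leqslant y^{j/2},\qquad
\Big|\frac{\partial C_j}{\partial x}\Big|,\ \Big|\frac{\partial C_j}{\partial y}\Big|\leqslant j^2y^{(j-2)/2},
\]
and these bounds extend to $y=0$ by continuity. The directional derivatives of $x$ and $y$ on $\cP$ are bounded. By \eqref{decay}, the function $(1-x)^2C_j$ is thus $O(j^{-2})$ on $\cP_0$, and its directional derivatives there are $O(1)$. Finally, $\rho^{-n}R_n$ is a linear combination of these functions for $n-l-3\leqslant j\leqslant n-1$, with coefficients that do not depend on $n$.
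\end{proof}

The kernels obtained from Lemma \ref{cheb} need not be harmonic. The next lemma provides a harmonic kernel that is accurate on $\cP_0$.

\begin{lemma}\label{low}
If $b-a\geqslant1$, there are harmonic kernels $K_n^0$ of order $n$ with $[I-\Phi_{K_n^0}]_n=o(\rho^n)$.
\end{lemma}

\begin{proof}
Let $r_n(s)=1-\sum_{j=1}^{n-m}p_js^j$ be the Chebyshev polynomial of degree $n-m$ for the interval $[a,b-\frac12]$, normalized by $r_n(0)=1$. On that interval $|r_n|\leqslant2\rho_1^{n-m}$, where $\rho_1<\rho$ is given by \eqref{constants} with $b-\frac12$ in place of $b$. By Markov's inequality for polynomials, each derivative of fixed order $i$ is $O(n^{2i}\rho_1^n)=o(\rho^n)$ there.

For $\alpha\in[a,b]$, put
\[
c_j(\alpha)=\prod_{i=1}^{\lfloor\alpha-a\rfloor}\Big(1-\frac{j}{\alpha-i}\Big),
\]
with empty products equal to one. Then $\alpha[c_j(\alpha+1)-c_j(\alpha)]=-jc_j(\alpha)$ for $\alpha\leqslant b-1$. Define
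\[
K_n^0(A)=\sum_{j=1}^{n-m}p_j\,M(A_1,\ldots,A_m)\,\Big(\prod_{i=m+1}^{m+j-1}A_i\Big)\,c_j(A_n).
\]
The factors of the $j$th term depend on disjoint sets of variables. They are eigenfunctions of $\cL$, with eigenvalues $1$ (Lemma \ref{basic}), $j-1$ and $-j$. These add up to zero, so $K_n^0$ is harmonic. Moreover,
\[
I(P)-\Phi_{K_n^0}(P)=I(P)\int(D_\alpha r_n)(\mu(P))\,P(\dd\alpha),
\qquad
D_\alpha=\prod_{i=1}^{\lfloor\alpha-a\rfloor}\Big(1-\frac{s}{\alpha-i}\,\frac{\dd}{\dd s}\Big).
\]
The operators $D_\alpha$ have order at most $b-a$. Their coefficients are polynomials in $s$ that are bounded, with their derivatives, uniformly in $\alpha,s\in[a,b]$. Since $a\leqslant\mu\leqslant b-1$ on $\cP_0$, the bounds on the derivatives of $r_n$ prove the claim.
\end{proof}

\section{The main result}\label{sec:3}

An \emph{estimator} is any Borel function of $X_1,\ldots,X_n$ that is integrable under the populations considered. The smallest worst-case bias over gamma mixtures is
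\[
\beta_n=\inf_T\ \sup_{\cM(a,b)}|\Bias(T,I)| .
\]

\begin{theorem}\label{main}
Let $0<a<b$, let $I$ be a normalized scale-invariant index, and let $\rho$ and $\kappa$ be as in \eqref{constants}. Then
\[
\lim_{n\to\infty}\rho^{-n}\beta_n=\kappa .
\]
More precisely, the following statements hold.
\begin{enumerate}
\item[(i)] For every $n\geqslant m$, every $\lambda>0$ and every estimator $T$, there is $s\in[a,b]$ such that $|\Bias(T,I)|\geqslant\kappa\rho^n$ under $\text{GM}(P_s,\lambda)$.
\item[(ii)] There are scale-invariant estimators $T_n$, each of them bounded, such that
\[
\sup_{P\in\cP,\ \lambda>0}|\Bias(T_n,I)|\leqslant(\kappa+o(1))\rho^n,
\qquad
\sup_{P\in\cP,\ \lambda>0}\mathbb P(T_n\ne\widehat I_n)\leqslant\rho^{2n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Under $\text{GM}(P_s,\lambda)$, the joint density of the sample is a polynomial in $s$ of degree at most $n$, and hence so is $\E(T)$. On the other hand, $I(P_s)=q(s)/s$ is the sum of $q(0)/s$ and a polynomial of degree less than $m$. Chebyshev's theorem \citep[Chapter II]{Achieser1956} states that, for $c>1$,
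\[
\min_{\deg p\leqslant n}\ \max_{|x|\leqslant1}\Big|\frac1{c-x}-p(x)\Big|=\frac{(c-\sqrt{c^2-1})^n}{c^2-1}.
\]
Take $c=(a+b)/(b-a)$ and $s=(b-a)(c-x)/2$. The uniform distance on $[a,b]$ from $1/s$ to the polynomials of degree at most $n$ is then $(b-a)\rho^n/(2ab)$. Multiplying by $|q(0)|$ proves (i).

(ii) Fix $\varepsilon>0$ and take $R_n$ from Lemma \ref{cheb}. The function $V=Q-q(\mu)$ is continuous on $\cP$, comes from a kernel of order $m$, and vanishes at every $P_s$. Since $R_n(0,w)=1$, the quotient $(1-R_n)/\mu$ is a polynomial of degree at most $n$ in the linear functionals $\mu$ and $w$. Hence there is a kernel $K_n$ of order $n$ with
\[
\Phi_{K_n}=\frac{q(\mu)-q(0)}{\mu}+q(0)\,\frac{1-R_n}{\mu}+V\,\frac{1-R_{n-m}}{\mu}.
\]
Its error is
\begin{equation}\label{error}
I-\Phi_{K_n}=\frac{q(0)R_n+VR_{n-m}}{\mu}.
\end{equation}
Applying Lemma \ref{cheb}(a) to the constant $q(0)$ and to $V$, we get
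\begin{equation}\label{limsup}
\limsup_{n\to\infty}\rho^{-n}\|I-\Phi_{K_n}\|\leqslant(1+\varepsilon)\kappa .
\end{equation}

If $b-a<1$, then $K_n$ is harmonic. Suppose that $b-a\geqslant1$. Let $\mathcal B$ be the set of points of $[a,b]^n$ with at most one coordinate larger than $b-1$. Define $\widetilde K_n=K_n^0$ on $\mathcal B$ and $\widetilde K_n=K_n$ elsewhere. If $A\in[a,b-1]^n$, then $A$ and all the points $A+e_i$ lie in $\mathcal B$. So $\widetilde K_n$ is harmonic.

To estimate the effect of this change, let $D=\Phi_{K_n^0}-\Phi_{K_n}$. The functions $1/\mu$ and $V/\mu$ are bounded and have bounded directional derivatives. Thus \eqref{error}, Lemma \ref{cheb}(b) and Lemma \ref{low} give $[D]_n=o(\rho^n)$. Write any $P\in\cP$ as $(1-h)P'+hP''$, where $0\leqslant h\leqslant1$, $P'\in\cP_0$, and $P''$ is a probability measure on $(b-1,b]$. The restriction of $P^{\otimes n}$ to $\mathcal B$ consists of the products with at most one factor $P''$. Therefore
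\[
\Phi_{\widetilde K_n}(P)-\Phi_{K_n}(P)
=(1-h)^nD(P')+h(1-h)^{n-1}\big\{nD(P')+\partial D(P',P'')\big\}.
\]
As $(1-h)^n+nh(1-h)^{n-1}\leqslant1$, the right side is at most $[D]_n$ in absolute value. Hence \eqref{limsup} also holds for $\widetilde K_n$.

In both cases, \eqref{limsup} holds for a sequence of harmonic kernels. A diagonal choice with $\varepsilon\to0$ gives harmonic kernels with error at most $(\kappa+o(1))\rho^n$. Proposition \ref{transfer}, with $\delta=\rho^{2n}$, completes the proof.
\end{proof}

For the Gini coefficient, the theorem takes the following form.

\begin{corollary}\label{cor-gini}
For the Gini coefficient,
\[
\beta_n=\frac{1+o(1)}{2ab(b-a)}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{n}\int_0^\infty[bS_a(t)-aS_b(t)]^2\,\dd t,
\]
where the term $o(1)$ is nonnegative for every $n\geqslant2$. Moreover, for two given distinct shapes and a given rate, an estimator of $G$ can be unbiased for at most $n+1$ values of the mixing proportion.
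\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{main} and Example \ref{ex-gini}. For the second, take the two shapes as $a$ and $b$. Under $\text{GM}(P_s,\lambda)$, the function $s\Bias(T,G)$ is a polynomial in $s$ of degree at most $n+1$, with constant term $-q(0)\ne0$.
\end{proof}

\begin{remark}
Part (i) of Theorem \ref{main} allows the estimator to know the rate and both shapes. The estimators in part (ii) know only $a$ and $b$. So, to leading order, the smallest bias is unaffected by ignorance of the rate, the shapes and the number of components. The lower bound applies in particular to the corrected estimator of \citet{VS2025a}, whenever its expectation exists.
\end{remark}

\begin{remark}\label{caveat}
By the Borel--Cantelli lemma, almost surely $T_n=\widehat I_n$ for all large $n$. Hence $T_n$ inherits the strong consistency and the normal limit of $\widehat I_n$ \citep[Theorems 2.7 and 2.8]{VQ2026}. However, the proof gives no formula for $T_n$ and no bound on its variance, which may be very large.
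\end{remark}

\section{An explicit estimator has exponentially small bias}\label{sec:4}

In this section, we show that an exponentially small bias can be obtained without the drawbacks noted in Remark \ref{caveat}. The population need not be a gamma mixture.

Let $1\leqslant k\leqslant n/2-m$ and $d=\lfloor n/(2k)\rfloor$. For $j=0,\ldots,k$, put
\[
N_j=n-jd\geqslant\frac n2,\qquad \omega_j=\prod_{i\ne j}\frac{N_j}{N_j-N_i}.
\]
Let $\overline I_N$ be the average of $\widehat I_N$ over all subsamples of size $N$. The generalized jackknife of order $k$ is
\[
\widetilde I_{n,k}=\sum_{j=0}^k\omega_j\,\overline I_{N_j}.
\]
The $\omega_j$ are the Lagrange weights for extrapolating from the nodes $1/N_j$ to $0$. Thus
\begin{equation}\label{lagrange}
\sum_j\omega_j\,p(1/N_j)=p(0)\qquad\text{whenever }\deg p\leqslant k.
\end{equation}
Since $d\geqslant n/(4k)$, we also have
\begin{equation}\label{weights}
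\sum_j|\omega_j|\leqslant\sum_j\frac{(n/d)^k}{j!\,(k-j)!}\leqslant\frac{(8k)^k}{k!}\leqslant(8e)^k .
\end{equation}
Part (i) below is a higher-order form of the identity of \citet{HR1954} for ratio estimators.

\begin{theorem}\label{jack}
Let $X$ be a positive random variable.
\begin{enumerate}
\item[(i)] If $\E(X^{k+1})<\infty$, then
\[
\E(\widetilde I_{n,k})=I+\sum_{j=0}^k\omega_j\,\E\bigg[\widehat I_{N_j}\Big(1-\frac{\overline X_{N_j}}{\E(X)}\Big)^{k+1}\bigg].
\]
\item[(ii)] There is a constant $C$, depending only on $m$, with the following property. If $\E(X^r)\leqslant r!\,[\Lambda\E(X)]^r$ for all integers $r\geqslant1$, and $1\leqslant k\leqslant n/(C\Lambda^2)$, then
\[
|\Bias(\widetilde I_{n,k},I)|\leqslant e^{-k},
\qquad
\big\{\E(\widetilde I_{n,k}-\widehat I_n)^2\big\}^{1/2}\leqslant\frac{C\Lambda^3}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scale invariance, we may assume $\E(X)=1$. Put $Z_i=X_i-1$. From $\widehat I_N=U_N/(1+\overline Z_N)$ we get
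\begin{equation}\label{geometric}
\widehat I_N=\sum_{r=0}^kU_N(-\overline Z_N)^r+\widehat I_N(-\overline Z_N)^{k+1}.
\end{equation}
Let $V_r$ be the average of $g(X_{i_1},\ldots,X_{i_m})Z_{l_1}\cdots Z_{l_r}$ over all tuples of $m+r$ distinct indices in $\{1,\ldots,n\}$.

The average of $U_N\overline Z_N^{\,r}$ over subsamples is the mean of the same product under a different choice of indices. First a subsample of size $N$ is drawn. Then $i_1,\ldots,i_m$ are drawn from it without replacement and, independently, $l_1,\ldots,l_r$ are drawn from it with replacement. Consider a pattern of coincidences among the indices in which $l_1,\ldots,l_r$ take exactly $s$ values outside $\{i_1,\ldots,i_m\}$. Its probability is
\[
\frac{(N-m)(N-m-1)\cdots(N-m-s+1)}{N^r}.
\]
This is a polynomial in $1/N$ of degree at most $r$, with constant term $1$ if $s=r$ and $0$ otherwise. Given the pattern, the distinct indices form a uniformly distributed tuple of distinct elements of $\{1,\ldots,n\}$, whatever $N$ is. By \eqref{lagrange} and \eqref{geometric},
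\begin{equation}\label{decomp}
\widetilde I_{n,k}=\sum_{r=0}^k(-1)^rV_r+Y,
\end{equation}
where $Y$ is the combination, with weights $\omega_j$, of the subsample averages of $\widehat I_{N_j}(-\overline Z_{N_j})^{k+1}$. Since $\E(V_0)=I$ and $\E(V_r)=0$ for $r\geqslant1$, part (i) follows.

For (ii), note that $\Lambda\geqslant1$. Write $\|\cdot\|_p$ for the $L^p$ norm and $c_1,c_2,\ldots$ for constants depending only on $m$. We have $\E|Z_1|^r\leqslant2\,r!\,\Lambda^r$. Bernstein's inequality in moment form \citep[Theorems 2.3 and 2.10]{BLM2013} then gives
\[
\|\overline Z_N\|_p\leqslant c_1\Lambda\Big(\sqrt{\frac pN}+\frac pN\Big),\qquad p\geqslant2.
\]
Use this with $p=2k+2\leqslant2N_j$, together with $0\leqslant\widehat I_N\leqslant1$, \eqref{weights} and Minkowski's inequality. If $C\geqslant e^2c_2$, we obtain
\begin{equation}\label{rem}
\|Y\|_2\leqslant\Big(\frac{c_2\Lambda^2k}{n}\Big)^{(k+1)/2}
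\leqslant\frac{c_2\Lambda^2k}{n}\,e^{1-k}
\leqslant\min\Big\{e^{-k},\frac{c_2\Lambda^2}{n}\Big\}.
\end{equation}
This proves the bound on the bias.

Next, expand $\E(V_r^2)$ as an average over pairs of tuples. A term vanishes unless the indices $l_1,\ldots,l_r$ of the first tuple all occur in the second. The proportion of such pairs is at most $((r+m)/n)^r$. By the Cauchy--Schwarz inequality, each term is at most $\E(g^2)[\E(Z_1^2)]^r\leqslant(2\Lambda^2)^{r+1}$. Hence
\[
\|V_r\|_2\leqslant\sqrt2\,\Lambda\Big(\frac{2\Lambda^2(r+m)}{n}\Big)^{r/2}.
\]
For large $C$, the fraction is at most $1/4$ when $r\leqslant k$. Therefore $\sum_{r=2}^k\|V_r\|_2\leqslant c_3\Lambda^3/n$, and \eqref{decomp} and \eqref{rem} yield
\[
\|\widetilde I_{n,k}-(V_0-V_1)\|_2\leqslant c_4\Lambda^3/n .
\]
Finally, $\widehat I_n=V_0-V_0\overline Z_n+\widehat I_n\overline Z_n^{\,2}$ and $V_0\overline Z_n=(1-m/n)V_1+V'/n$, where $V'$ is the $U$-statistic with kernel $g(X_1,\ldots,X_m)(Z_1+\cdots+Z_m)$. As $\|V'\|_2\leqslant c_5\Lambda^2$, we also have $\|\widehat I_n-(V_0-V_1)\|_2\leqslant c_6\Lambda^3/n$. The triangle inequality completes the proof.
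\end{proof}

\begin{corollary}
Let $\Lambda=\max\{1,b\}/a$, $c=1/(C\Lambda^2)$ and $n\geqslant1/c$. Let $\widetilde G$ be the estimator $\widetilde I_{n,k}$ for the Gini coefficient, with $k=\lfloor cn\rfloor$. Then $\widetilde G$ is unbiased for every gamma population, and
\[
\kappa\rho^n\leqslant\sup_{\cM(a,b)}|\Bias(\widetilde G,G)|\leqslant e^{1-cn}.
\]
Moreover, $\E(\widetilde G-G)^2=\E(\widehat G-G)^2+O(n^{-3/2})$, uniformly on $\cM(a,b)$.
\end{corollary}

\begin{proof}
For gamma populations, $\widehat G$ is unbiased at every sample size \citep{Baydil2025}, and $\sum_j\omega_j=1$. Under $\text{GM}(P,1)$ we have $\E(X)\geqslant a$ and $\E(X^r)\leqslant b(b+1)\cdots(b+r-1)\leqslant r!\max\{1,b\}^r$. The bias bounds now follow from Theorems \ref{main} and \ref{jack}. With the mean normalized to one, $\widehat G-G=(U_n-G)-\widehat G\,\overline Z_n$, so $\|\widehat G-G\|_2=O(n^{-1/2})$ uniformly. The last claim follows from this and Theorem \ref{jack}(ii).
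\end{proof}

\begin{remark}
Every finite gamma mixture, with equal or unequal rates, satisfies the moment condition of Theorem \ref{jack} for some $\Lambda$. If $\Lambda$ is unknown, any choice $1\leqslant k=o(n)$ gives both bounds for all large $n$.
\end{remark}

\begin{remark}
The subsamples need not be enumerated. The identity $1/z=\int_0^\infty e^{-tz}\dd t$, used for expectations by \citet{Baydil2025} and \citet{VS2025a}, shows that the subsample average of $\widehat G$ is
\[
\overline G_N=\frac1{(N-1)\binom nN}\int_0^\infty\sum_{i<j}|X_i-X_j|\,e^{-t(X_i+X_j)}\,s_{ij}(t)\,\dd t,
\]
where $s_{ij}(t)$ is the coefficient of $z^{N-2}$ in $\prod_{l\ne i,j}(1+ze^{-tX_l})$.
\end{remark}

\section{Illustrative example}\label{sec:5}

We evaluate the formulas for a population simulated by \citet{VS2025a}, with shapes $a=1/2$ and $b=2$ and mixing proportions $0.6$ and $0.4$. No simulation is involved here. For the Gini coefficient,
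\[
M(\tfrac12,\tfrac12)=\frac1\pi,\qquad M(\tfrac12,2)=\frac{9\sqrt2}8-\frac34,\qquad M(2,2)=\frac34 .
\]
Hence $G\approx0.5802$, and
\[
\rho=\frac13,\qquad\kappa=\frac{3\sqrt2}4-\frac9{16}-\frac4{3\pi}\approx0.0737 .
\]
Let $A_1,\ldots,A_n$ be the latent shapes. Then $\E(\widehat G)=\E[M(A_1,A_2)/\overline A_n]$ \citep[Theorem 2.3]{VQ2026}. Expanding $1/\overline A_n$ about $1/\mu$ gives
\[
\lim_{n\to\infty}n\Bias(\widehat G,G)=\frac{Q\operatorname{Var}(A_1)}{\mu^3}-\frac{2\operatorname{Cov}(M(A_1,A_2),A_1)}{\mu^2}\approx0.094 .
\]
Table \ref{tab} compares this leading term with the lower bound of Theorem \ref{main}, which is asymptotically exact. Halving the bias of $\widehat G$ takes about twice as many observations. In contrast, for large $n$, each further observation divides the smallest possible bias by about three.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $n=10$ & $n=13$ & $n=16$\\
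\hline
Leading term of $\Bias(\widehat G,G)$ & $9.4\times10^{-3}$ & $7.2\times10^{-3}$ & $5.9\times10^{-3}$\\
Lower bound $\kappa\rho^n$ on $\beta_n$ & $1.2\times10^{-6}$ & $4.6\times10^{-8}$ & $1.7\times10^{-9}$\\
\hline
\end{tabular}
\caption{Bias of $\widehat G$ at the chosen mixture, and unavoidable worst-case bias on $\cM(1/2,2)$.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:6}

We have shown that bias under gamma mixtures affects every estimator of the Gini coefficient, and that its smallest worst-case size is $(\kappa+o(1))\rho^n$. An explicit jackknife attains an exponentially small bias while keeping the first-order mean squared error of $\widehat G$. We have not shown that this jackknife attains the optimal base $\rho$, and we do not know whether any estimator with variance $O(1/n)$ does. The sharp result also assumes a common rate. Finding the exact constant for mixtures with unequal unknown rates, and the exact order for indices with $q(0)=0$, remains open.

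\begin{thebibliography}{99}

\bibitem[Achieser(1956)]{Achieser1956}
Achieser, N. I. (1956). \emph{Theory of Approximation}. Ungar, New York.

\bibitem[Baydil et al.(2025)]{Baydil2025}
Baydil, B., de la Pe\~na, V. H., Zou, H. and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics and Probability Letters}, 222:110376.

\bibitem[Boucheron et al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chotikapanich and Griffiths(2008)]{CG2008}
Chotikapanich, D. and Griffiths, W. E. (2008). Estimating income distributions using a mixture of gamma densities. In \emph{Modeling Income Distributions and Lorenz Curves}. Springer, New York.

\bibitem[de la Pe\~na et al.(2025)]{DYZ2025}
de la Pe\~na, V. H., Yao, H. and Zou, H. (2025). A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.

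\bibitem[Deltas(2003)]{Deltas2003}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Hartley and Ross(1954)]{HR1954}
Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. \emph{Nature}, 174:270--271.

\bibitem[Jiao et al.(2017)]{JHW2017}
Jiao, J., Han, Y. and Weissman, T. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

\bibitem[Jiao et al.(2015)]{JVHW2015}
Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61:2835--2885.

\bibitem[Nguyen and Gupta(2026)]{NG2026}
Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

\bibitem[Paninski(2003)]{Paninski2003}
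Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Computation}, 15:1191--1253.

\bibitem[Schucany et al.(1971)]{SGO1971}
Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{Journal of the American Statistical Association}, 66:524--533.

\bibitem[Vila and Quintino(2026)]{VQ2026}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VS2025a}
Vila, R. and Saulo, H. (2025a). Bias in Gini coefficient estimation for gamma mixture populations. \emph{Statistical Papers}, 66. arXiv:2503.00690.

\bibitem[Vila and Saulo(2025b)]{VS2025b}
Vila, R. and Saulo, H. (2025b). On the bias of the Gini estimator: Poisson and geometric cases, a characterization of the gamma family, and unbiasedness under gamma distributions. arXiv:2512.14983.

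\bibitem[Vila et al.(2026a)]{VSQ2026a}
Vila, R., Saulo, H. and Quintino, F. (2026a). Income inequality estimation with gamma mixtures. arXiv:2607.05763.

\bibitem[Vila et al.(2026b)]{VSQ2026b}
Vila, R., Saulo, H. and Quintino, F. (2026b). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\end{thebibliography}

\end{document}
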